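\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Limits of Analytical Frameworks for the Best-Worst Method: Which Distances Admit Closed-Form Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Best-Worst Method (BWM) derives criteria weights by minimizing a distance from given pairwise comparisons. Closed-form weights are known for its nonlinear, linear and multiplicative minimax models. The formula for the linear model shows that it can disregard part of the data, and a formula for the Euclidean model has been posed as an open problem. In this article, we determine which distances admit closed-form weights, allowing radicals, exponentials, logarithms, integrals and countably many case distinctions. For $n\geq 6$ criteria and a broad class of additive distances, we prove that no nonlinear model that responds to every comparison has such a formula, even if roots of all polynomial equations of degree less than $2^{n-3}$ are permitted. This answers the Euclidean problem in the negative. We also classify the $\ell_p$ distances completely. A formula for every $n$ exists exactly when $p\in\{1,\infty\}$ for the nonlinear model, $p\in\{1,2,\infty\}$ for the linear model, and $p\in\{1,2,3,4,5,\infty\}$ for the multiplicative model. Finally, we reduce the Euclidean BWM to one monotone scalar equation, describe all its optimal weight sets, and compute its consistency index.
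\end{abstract}

\section{Introduction}
Most techniques of Multi-Criteria Decision-Making (MCDM) require weights for the decision criteria. The Best-Worst Method (BWM) \cite{rezaei15} obtains them by comparing the best criterion with every other criterion, and every other criterion with the worst. These comparisons rarely agree exactly, so the weights are chosen to minimize a distance from them.

Different distances give different models. The nonlinear BWM \cite{rezaei15}, the linear BWM \cite{rezaei16} and the multiplicative BWM \cite{brunelli} measure deviations in three different ways, and each minimizes the largest deviation. Kocak et al.\ \cite{kocak} replaced the maximum by the Euclidean norm, and Amiri and Emamat \cite{amiri} by a sum. A recent line of research solves these models by formulas. Wu et al.\ \cite{wu} solved the nonlinear BWM, and Ratandhara and Kumar solved the multiplicative \cite{rkmult}, the taxicab \cite{rktaxi} and the linear \cite{rklin} models. Least squares applied to linear or logarithmic deviations only requires a linear system \cite{chu,csato}. Least squares applied to the ratios themselves is nonconvex, and for complete comparison matrices it can have several optima \cite{fulop,yuen}.

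The work on the linear BWM \cite{rklin} leaves two questions. Its formula reveals that a comparison can often be changed without any effect on the weights, which raises the question of whether another distance removes this defect while keeping a formula. It also lists an analytical expression for the Euclidean BWM as an open problem.

In this article, we answer both questions, and show that they are linked. For the nonlinear deviations, a large class of distances and $n\geq6$ criteria, a model with a formula necessarily disregards data. For the linear deviations, least squares is the only $\ell_p$ distance that has a formula and responds to every comparison. Table \ref{tab} gives the full classification of $\ell_p$ distances. Its positive entries are known or elementary. Our contribution is that there are no others.

\begin{table}[ht]
\centering
\caption{The exponents for which the $\ell_p$ model has closed-form weights for every $n$}\label{tab}
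\begin{tabular}{@{}ll@{}}
\toprule
Deviations & Exponents $p\in[1,\infty]$\\
\midrule
Nonlinear & $1,\ \infty$\\
Linear & $1,\ 2,\ \infty$\\
Multiplicative & $1,\ 2,\ 3,\ 4,\ 5,\ \infty$\\
\bottomrule
\end{tabular}
\end{table}

Galois theory has been used to exclude formulas for individual algebraic optimization problems \cite{bajaj,duff}, and monodromy is a classical obstruction to formulas containing integrals \cite{khovanskii}. Here the distance may be transcendental, and in the nonlinear case it is only specified near zero, so there is no global polynomial to examine. We instead continue the optimal weights to complex comparison values at which the equations of all $n-2$ intermediate criteria have double roots simultaneously. There, $2^{n-3}$ solutions are permuted in every possible way, whatever the details of the distance.

Section 2 defines the models and the notion of a formula. Section 3 proves the impossibility theorems, the classification and the consequences for sensitivity. Section 4 treats the Euclidean BWM in detail, and Section 5 concludes.

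\section{Basic Concepts and Distance-Based Models in Brief}
\subsection{Preliminaries}
Let there be $n\geq3$ criteria, with $b$ the best and $w$ the worst. Put $k=n-2$ and $N=2n-3$, and let $D=\{1,\ldots,k\}$ index the remaining criteria. We abbreviate the comparisons as
\[
a_i=a_{bi},\qquad a_i'=a_{iw}\quad(i\in D),\qquad m=a_{bw}.
\]
A Pairwise Comparison System (PCS) is a point $A=(a,a',m)$ of
\[
\mathcal P=\{A\in\RR^N: 1\leq a_i,a_i'\leq m\leq 9 \text{ for all } i\in D\}.
\]
It is consistent if $a_ia_i'=m$ for all $i\in D$. The comparisons are treated as real variables, since on a finite scale any model can be tabulated for fixed $n$.

\begin{definition}\label{expr}
A holomorphic function $f$ on a connected open subset of $\CC^N$ is an \emph{analytical expression of order $L$} if there are fields $F_0\subset\cdots\subset F_l$ of meromorphic functions on that set such that $F_0$ is the field of rational functions, $f\in F_l$, and $F_j=F_{j-1}(\theta_j)$, where one of the following holds:
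\begin{enumerate}[(i)]
\item all partial derivatives of $\theta_j$ lie in $F_{j-1}$;
\item $\theta_j\neq0$ and all logarithmic partial derivatives of $\theta_j$ lie in $F_{j-1}$;
\item $\theta_j$ is algebraic of degree at most $L$ over $F_{j-1}$.
\end{enumerate}
\end{definition}

Steps (i) and (ii) already provide radicals of every degree, arbitrary powers, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals.

\begin{definition}
A model has an \emph{analytical framework of order $L$} for $n$ criteria if, up to a null set, $\mathcal P$ is a countable union of sets on each of which an optimal weight set is given by analytical expressions of order $L$. When no order is mentioned, we mean $L=4$, so that all equations in step (iii) are solvable by radicals.
\end{definition}

The countable union accommodates maxima, minima, absolute values and other case distinctions.

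\begin{definition}
A model is \emph{sensitive} if there is a neighbourhood of the set of consistent PCSs in which two PCSs that differ in exactly one comparison never have a common optimal weight set.
\end{definition}

\subsection{Distance-Based Models}
For a weight set, let $t=w_b/w_w$, $u_i=w_b/w_i$ and $v_i=w_i/w_w$, so that $u_iv_i=t$. The three kinds of deviations are as follows.
\[
\begin{array}{llll}
\text{Nonlinear:} & r_0=t-m, & r_i=u_i-a_i, & r_i'=v_i-a_i'.\\
\text{Linear:} & r_0=w_b-mw_w, & r_i=w_b-a_iw_i, & r_i'=w_i-a_i'w_w.\\
\text{Multiplicative:} & r_0=\log(t/m), & r_i=\log(u_i/a_i), & r_i'=\log(v_i/a_i').
\end{array}
\]
Given a penalty $\varphi$, the $\varphi$-model minimizes
\begin{equation}\label{obj}
\kappa\,\varphi(|r_0|)+\sum_{i\in D}\bigl(\varphi(|r_i|)+\varphi(|r_i'|)\bigr)
\end{equation}
over positive weights with sum $1$ (nonnegative weights in the linear case). Here $\kappa\in\{1,2\}$, according as $a_{bw}$ is counted once or in both comparison vectors. The $\ell_p$ model has $\varphi(r)=r^p$, and the $\ell_\infty$ model minimizes the largest absolute deviation. By the Euclidean BWM we mean the nonlinear $\ell_2$ model.

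\begin{definition}
A continuous nondecreasing function $\varphi$ on $[0,\infty)$ is \emph{admissible with exponent} $p\geq1$ if $\varphi(r)=r^ph(r^\alpha)$ for small $r$, where $\alpha>0$, $h$ is real analytic at $0$, and $h(0)>0$.
\end{definition}

This class contains the powers $r^p$, the Huber penalty, $\log(1+r^2)$ and $\log\cosh r$. By Puiseux's theorem, it also contains every convex semialgebraic penalty that vanishes only at $0$. The function $\varphi(|r|)$ is differentiable at $0$ exactly when $p>1$. In that case we put $q=p-1$, and we let $\psi$ be its derivative, scaled so that $\psi(r)\sim r^q$ as $r\downarrow0$. Near $0$, the function $\psi$ is odd and strictly increasing.

\section{Existence of Analytical Frameworks}
In this section, we first establish a local obstruction to analytical frameworks. We then locate it in each of the three families of models, and relate the outcome to data sensitivity.

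\subsection{A Local Obstruction}
\textbf{Notations:}
\begin{itemize}
\item A \emph{parametrization} of a model is a connected complex manifold $M$ of dimension $N$, with holomorphic maps $\Phi:M\to\CC^N$ and $g:M\to\CC^{n-1}$, having the following property. For every $A$ in some nonempty open subset of $\mathcal P$ and every optimal weight set of $A$, there is $P\in M$ with $\Phi(P)=A$ and $g(P)=(t,v_1,\ldots,v_k)$.
\item Let $\Omega\subset\CC^N$ be open. A holomorphic map $f:\Omega\to\CC^N$ is \emph{$d$-symmetric} if there are a relatively compact open set $U\subset\Omega$ and a connected open set $B$, with $\overline B\cap f(\partial U)=\emptyset$, such that the proper map $f:U\cap f^{-1}(B)\to B$ has degree $d$ and monodromy group $S_d$. This property is invariant under biholomorphic changes of coordinates in the source and the target.
\end{itemize}

The following is a local form of the classical obstruction in \cite{khovanskii}. We include a proof.

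\begin{proposition}\label{obstruction}
Let $(M,\Phi,g)$ be a parametrization of a model, and let $d\geq5$. Suppose that on some coordinate patch of $M$, the map $(\Phi,g)$ is injective and $\Phi$ is $d$-symmetric. Then the model has no analytical framework of order less than $d$.
\end{proposition}
\begin{proof}
Suppose that it has one. The set $M_0$ of regular points of $\Phi$ is connected and dense, and it is covered by countably many local inverses of $\Phi$. The critical values lie in countably many complex submanifolds of dimension less than $N$, so they meet $\RR^N$ in a null set. Thus some branch of $g\circ\Phi^{-1}$ agrees with a vector of analytical expressions on a subset of $\RR^N$ of positive measure, and hence on an open subset of $\CC^N$. Let $F_0\subset\cdots\subset F_l$ be a tower as in Definition \ref{expr} containing all its components.

We first transport this tower. We claim that the elements of $F_j$ continue to meromorphic functions on a connected manifold $M_j$ that has a local biholomorphism onto a dense subset of $M_0$. Given $M_{j-1}$, remove the poles of the coefficients of the equations defining $\theta_j$, and in case (iii) also the zeros of the discriminant of its minimal polynomial. The remaining set is connected and dense, and $\theta_j$ continues along every path in it. We take its universal cover as $M_j$. All relations in the tower persist by the identity theorem.

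Let $U$ and $B$ exhibit the $d$-symmetry, and let $K$ be the field of meromorphic functions on $B$. Choose a linear combination $\gamma$ of the components of $g$ that separates the $d$ points of a regular fibre in $U$. The polynomial
\[
R(X)=\prod_{P\in U,\ \Phi(P)=A}(X-\gamma(P))
\]
has coefficients holomorphic in $A\in B$. Its Galois group over $K$ contains the monodromy group, and so equals $S_d$. By density, some point of $M_l$ lies over $U\cap\Phi^{-1}(B)$. Taking germs there, we obtain fields $K_j=K(\theta_1,\ldots,\theta_j)$, closed under differentiation and with constants $\CC$, such that $K_l$ contains a root of $R$.

We show by induction that the Galois group $G_j$ of $R$ over $K_j$ contains the alternating group $A_d$. This contradicts the existence of that root. A transcendental $\theta_j$ does not change the group. Suppose that $\theta_j$ has degree $h$ over $K_{j-1}$. In case (i), $\theta_j-\operatorname{Tr}(\theta_j)/h$ is constant, and in case (ii), $\theta_j^h/\operatorname{Norm}(\theta_j)$ is constant. So the normal closure $E$ of $K_j/K_{j-1}$ has a cyclic Galois group in these cases, and one of order at most $(d-1)!$ in case (iii). The Galois group of $R$ over $E$ is normal in $G_{j-1}$. If it did not contain $A_d$, it would be trivial. Then $G_{j-1}$, a nonabelian group of order at least $d!/2$, would be a quotient of $\operatorname{Gal}(E/K_{j-1})$, which is impossible. Hence $G_j\supset A_d$.
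\end{proof}

\begin{lemma}\label{stable}
If holomorphic maps $f_\eps$ converge locally uniformly to a $d$-symmetric map $f$ as $\eps\to0$, then $f_\eps$ is $d$-symmetric for small $\eps$.
\end{lemma}
\begin{proof}
We keep $U$ and $B$. The condition $\overline B\cap f_\eps(\partial U)=\emptyset$ holds for small $\eps$. Choose finitely many loops of regular values of $f$ in $B$ whose monodromy generates $S_d$. By compactness and the implicit function theorem, each point of these loops has exactly $d$ preimages in $U$ under $f_\eps$, all regular and uniformly close to its preimages under $f$. So the loops induce the same permutations.
\end{proof}

\begin{lemma}\label{fold}
Let $k\geq3$, and let $f(s,\theta)=(f_1,\ldots,f_k,\theta)$ be holomorphic near $0\in\CC^k\times\CC^{N-k}$, with
\begin{align*}
f_i(s,0)&=f_i(0)+\beta_i(Q_is_i^2-Q_ks_k^2)+O(|s|^3)\qquad(i<k),\\
f_k(s,0)&=f_k(0)+\textstyle\sum_{i=1}^k l_is_i+O(|s|^2),
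\end{align*}
where all $\beta_i,Q_i,l_i$ are nonzero. Suppose that the numbers $c_i=l_i/\sqrt{Q_i}$ satisfy
\begin{equation}\label{signs}
\pm c_1\pm c_2\pm\cdots\pm c_k\neq0\quad\text{for all choices of signs}.
\end{equation}
Then $f$ is $2^{k-1}$-symmetric on every neighbourhood of $0$.
\end{lemma}
\begin{proof}
Substitute $s_i=\eta Y_i/\sqrt{Q_i}$ and $\theta=\eta^3\Theta$, subtract $f(0)$, and divide the components by $\beta_i\eta^2$, $\eta$ and $\eta^3$ respectively. As $\eta\to0$, the resulting maps converge locally uniformly to $(F(Y),\Theta)$, where
\[
F(Y)=\Bigl(Y_1^2-Y_k^2,\ldots,Y_{k-1}^2-Y_k^2,\ \sum_{i=1}^k c_iY_i\Bigr).
\]
The components of $F$ are homogeneous, and $F^{-1}(0)=\{0\}$ by \eqref{signs}. So $F$ is proper of degree $2^{k-1}$. By Lemma \ref{stable}, applied with large balls $U$ and $B$, it suffices to show that $F$ has full symmetric monodromy.

The Jacobian of $F$ is $2^{k-1}\sum_i c_i\prod_{j\neq i}Y_j$. It is squarefree and is not divisible by any $Y_i$. Consider a critical point $Y$ above a generic point of a component of the branch hypersurface. It has ramification index $2$, all $Y_i$ are nonzero, and $\sum_ic_i/Y_i=0$. The image of $dF$ at $Y$ is the tangent hyperplane of the branch hypersurface, and it is annihilated by the covector
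\[
\Bigl(\frac{c_1}{2Y_1},\ldots,\frac{c_{k-1}}{2Y_{k-1}},-1\Bigr).
\]
This hyperplane therefore determines $Y_1,\ldots,Y_{k-1}$, and then $\sum_ic_i/Y_i=0$ determines $Y_k$. So the fibre has only one critical point, and a small loop around the branch hypersurface acts as a transposition.

The conjugates of such loops generate the fundamental group of the complement of the hypersurface. The monodromy is transitive because the complement of a hypersurface in the source is connected. A transitive group generated by transpositions is the full symmetric group.
\end{proof}

\begin{lemma}\label{connected}
Let $l\geq3$, $c\in\CC$ and $c_1,\ldots,c_l\neq0$. Then $\{z\in\CC^l:\sum_jc_je^{z_j}=c\}$ is a connected complex manifold.
\end{lemma}
\begin{proof}
The exponential map makes this set a covering, with deck group $(2\pi\ii\mathbb Z)^l$, of the connected manifold $H\cap(\CC^*)^l$, where $H$ is a hyperplane. For each $j$, there is a point of $H$ at which only the $j$th coordinate vanishes. A suitable small loop near it lifts to a path that adds $2\pi\ii$ to $z_j$ alone. So all points of a fibre lie in one component.
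\end{proof}

\subsection{Nonlinear Models}
\begin{theorem}\label{nonlinear}
Let $n\geq6$, and let $\varphi$ be admissible with exponent $p>1$. Then the nonlinear $\varphi$-model has no analytical framework of order less than $2^{n-3}$. In particular, this holds for the Euclidean BWM.
\end{theorem}
\begin{proof}
For small $r>0$, the quantity $\psi(r)^{\alpha/q}$ is an analytic function of $r^\alpha$ with a simple zero at $0$. Inverting it gives
\[
\chi(z):=\psi^{-1}(e^z)=e^{z/q}H(e^{\alpha z/q}),
\]
where $H$ is analytic at $0$ and $H(0)=1$. Thus $\chi$ is holomorphic, with $\chi'\neq0$, on a half-plane $\mathbb H=\{\operatorname{Re}z<-c\}$. Moreover, as $\eps\downarrow0$,
\begin{equation}\label{scaling}
\eps^{-1}\chi(z+q\log\eps)\to e^{z/q}\quad\text{locally uniformly on }\CC.
\end{equation}

\medskip\noindent\emph{Step 1: A parametrization.}
Take $a_i=a_i'=2$ and $m=4+\delta$, with $\delta>0$ small. Comparison with the exact weights for $\delta=0$ shows that optimal weight sets exist and that all their deviations are small. They satisfy the stationarity conditions
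\[
u_i\psi(r_i)=v_i\psi(r_i')\quad(i\in D),\qquad \sum_{i\in D}u_i\psi(r_i)=\kappa\,t\,\psi(m-t).
\]
By the first condition, $r_i$ and $r_i'$ have the sign of $t-4$. By the second, $4<t<m$. So $r_i,r_i'>0>r_0$. By compactness, the same holds for all optimal weight sets of all nearby PCSs.

Write $t=e^\tau$, $u_i=e^{x_i}$ and $v_i=e^{y_i}$, where $y_i=\tau-x_i$. Put $e^{z_i}=u_i\psi(r_i)$ and $e^{z_0}=t\psi(m-t)$. These optimal weight sets then give points of
\[
M=\Bigl\{(\tau,x,z_0,z)\in\CC^{2k+2}:\ \sum_{i\in D}e^{z_i}=\kappa e^{z_0},\quad z_i-x_i,\ z_i-y_i,\ z_0-\tau\in\mathbb H\Bigr\},
\]
and the PCS is recovered by the map $\Phi$ given by
\begin{equation}\label{datamap}
a_i=e^{x_i}-\chi(z_i-x_i),\qquad a_i'=e^{y_i}-\chi(z_i-y_i),\qquad m=e^\tau+\chi(z_0-\tau).
\end{equation}
By Lemma \ref{connected}, any two points of $M$ are joined by a path on which the defining equation holds. Subtracting a positive number from all of $z_0,\ldots,z_k$ preserves this equation and maps $M$ into itself. A large enough number moves the whole path into $M$. So $M$ is connected, and with $g=(e^\tau,e^{y_1},\ldots,e^{y_k})$ it is a parametrization.

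\medskip\noindent\emph{Step 2: Simultaneous double roots.}
Define
\[
\Lambda(x,z)=\frac{\chi'(z-x)}{e^x+\chi'(z-x)},\qquad \Gamma=\partial_z\Lambda+\Lambda\,\partial_x\Lambda.
\]
Where the denominators are nonzero, \eqref{datamap} can be solved locally as $x_i=X_i(z_i,a_i)$ and $y_i=Y_i(z_i,a_i')$. The first and second derivatives of these functions with respect to $z_i$ are the corresponding values of $\Lambda$ and $\Gamma$, and $\partial Y_i/\partial a_i'\neq0$. Suppose that such a point $P\in M$ satisfies, for all $i\in D$,
\begin{equation}\label{double}
\Lambda(x_i,z_i)+\Lambda(y_i,z_i)=0,\qquad Q_i:=\tfrac12\bigl(\Gamma(x_i,z_i)+\Gamma(y_i,z_i)\bigr)\neq0,
\end{equation}
and that the numbers $e^{z_i}/\sqrt{Q_i}$ satisfy \eqref{signs}.

As local coordinates at $P$, take the increments $s$ of $(z_1,\ldots,z_k)$ and $\theta$ of $(a_1,\ldots,a_k,a_k')$. For $\theta=0$, the equations $X_i+Y_i=\tau$ show that $\tau$ changes by $Q_ks_k^2+O(|s|^3)$. They also show that, for $i<k$, the value $a_i'$ changes by a nonzero multiple of $Q_is_i^2-Q_ks_k^2$, up to $O(|s|^3)$. The value $m$ changes by
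\[
\frac{\chi'(z_0-\tau)}{\kappa e^{z_0}}\sum_{i\in D}e^{z_i}s_i+O(|s|^2).
\]
By Lemma \ref{fold}, $\Phi$ is $2^{k-1}$-symmetric on every neighbourhood of $P$. Since $\chi'\neq0$, the map $(\Phi,g)$ is injective near $P$. As $2^{k-1}=2^{n-3}\geq8$, Proposition \ref{obstruction} gives the theorem. It remains to find $P$.

\medskip\noindent\emph{Step 3: Existence of $P$.}
We first choose $\hat z\in\CC^k$ with $\sum_ie^{\hat z_i}=0$ such that the numbers
\[
c_i=e^{\hat z_i}\sqrt{1-q^2e^{-2\hat z_i/q}}
\]
are nonzero and satisfy \eqref{signs}. Since $k\geq3$, the hypersurface $\sum_ie^{\hat z_i}=0$ has a point with $\hat z_1=q\log q$ and $\operatorname{Re}\hat z_i\neq q\log q$ for $i>1$. Near that point, $\hat z_1$ is one of the local coordinates, $c_2,\ldots,c_k$ are holomorphic and nonzero, and $c_1^2$ vanishes to first order along $\hat z_1=q\log q$. A square cannot vanish to first order, so none of the functions $c_1^2-(\pm c_2\pm\cdots\pm c_k)^2$ is identically zero. A generic nearby point is the required $\hat z$.

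By \eqref{scaling}, $\Lambda(x+\log\eps,z+p\log\eps)$ converges, together with its derivatives, to
\[
\Lambda_0(x,z)=\frac{\xi}{q+\xi},\qquad\text{where }\xi=e^{(z-px)/q}\neq-q.
\]
We have $\partial_z\Lambda_0=\Lambda_0(1-\Lambda_0)/q$ and $\partial_x\Lambda_0=-p\,\partial_z\Lambda_0$. So the limit of $\Gamma$ is $\Gamma_0=\Lambda_0(1-\Lambda_0)(1-p\Lambda_0)/q$.

Put $\rho_i=e^{\hat z_i}/c_i$. Then $\rho_i\notin\{0,1,-1\}$ and $e^{2\hat z_i/q}=q^2\rho_i^2/(\rho_i^2-1)$. Choose $\hat x_i$ with $e^{(\hat z_i-p\hat x_i)/q}=q\rho_i/(1-\rho_i)$. It follows that $e^{(\hat z_i+p\hat x_i)/q}=-q\rho_i/(1+\rho_i)$, and thus
\[
\Lambda_0(\hat x_i,\hat z_i)=\rho_i,\qquad\Lambda_0(-\hat x_i,\hat z_i)=-\rho_i.
\]
So $\hat x_i$ is a zero of $x\mapsto\Lambda_0(x,\hat z_i)+\Lambda_0(-x,\hat z_i)$. It is simple, since the derivative there is $-2p\rho_i/q$.

Now take $\tau=2\log\eps$, $z_0=2p\log\eps$, and $z_i=\hat z_i+p\log\eps$ for $1\leq i<k$. The equation of $M$ has a solution $z_k=\hat z_k+p\log\eps+o(1)$. By Hurwitz's theorem, the equation in \eqref{double} has a solution $x_i=\hat x_i+\log\eps+o(1)$. The real parts of $z_i-x_i$, $z_i-y_i$ and $z_0-\tau$ tend to $-\infty$, so this point lies in $M$ for small $\eps$. The formula for $\Gamma_0$ gives
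\[
Q_i\to-\frac{p+1}{q}\,\rho_i^2\neq0.
\]
Up to signs and a common factor, the numbers $e^{z_i}/\sqrt{Q_i}$ therefore converge to $c_i$. So they satisfy \eqref{signs} for small $\eps$, and the point has all the properties required in Step 2.
\end{proof}

\subsection{Linear Models}
\begin{theorem}\label{linear}
Let $n\geq6$, $1<p<\infty$ and $p\neq2$. Then the linear $\ell_p$ model has no analytical framework of order less than $2^{n-3}$.
\end{theorem}
\begin{proof}
Here $\psi(r)=\operatorname{sgn}(r)|r|^q$. Let $p^*=p/q=1+1/q$.

\medskip\noindent\emph{Step 1: A parametrization.}
The objective is strictly convex on the simplex, so the optimum is unique and depends continuously on the PCS. Near a consistent PCS, it is positive. Let $\nu$ be the Lagrange multiplier of the normalization, for the objective divided by $p$. Stationarity in $w_i$ and $w_b$, together with Euler's identity, gives
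\begin{equation}\label{kkt}
\psi(r_i')=a_i\psi(r_i)+\nu,\qquad \sum_{i\in D}\psi(r_i)+\kappa\psi(r_0)=\nu,\qquad \nu\Bigl(w_b+w_w+\sum_{i\in D}w_i\Bigr)=E,
\end{equation}
where $E$ is the value of \eqref{obj}.

Take $a_i=a_i'=2$ and $m=4+\delta$, with $\delta>0$ small. Then $\nu>0$, and by uniqueness $r_i=r$ and $r_i'=r'$ do not depend on $i$. If $R$ is the largest absolute deviation, then $\nu=O(R^p)=o(R^q)$ as $\delta\to0$. The first two equations in \eqref{kkt} force $|\psi(r)|$ to be of order $R^q$, and then force $r$, $r'$ and $-r_0$ to have the same sign. This sign is positive, because $r+2r'-r_0=\delta w_w$. The signs persist for nearby PCSs.

Write $r_i=e^{z_i/q}$, $r_i'=e^{z_i'/q}$ and $r_0=-e^{z_0/q}$. Equations \eqref{kkt} are preserved when the weights are multiplied by $c>0$ and $\nu$ by $c^q$. So we may fix any value of $\nu>0$ in place of the normalization. Then
\begin{equation}\label{hyp}
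\sum_{i\in D}e^{z_i}-\kappa e^{z_0}=\nu,
\end{equation}
and all other quantities are functions of $(z_0,z,z',w_b)$:
\begin{gather*}
E=\kappa e^{p^*z_0}+\sum_{i\in D}\bigl(e^{p^*z_i}+e^{p^*z_i'}\bigr),\qquad a_i=(e^{z_i'}-\nu)e^{-z_i},\qquad w_i=\frac{w_b-r_i}{a_i},\\
w_w=\frac E\nu-w_b-\sum_{i\in D}w_i,\qquad a_i'=\frac{w_i-r_i'}{w_w},\qquad m=\frac{w_b-r_0}{w_w}.
\end{gather*}
Let $M_\nu$ consist of the complex points $(z_0,z,z',w_b)$ that satisfy \eqref{hyp} and have $a_i\neq0$ and $w_w\neq0$. It is the complement of a proper analytic subset in a manifold that is connected by Lemma \ref{connected}. So for every $\nu>0$, it is a parametrization, with $\Phi=(a,a',m)$ and $g=(w_b,w_1,\ldots,w_k)/w_w$.

\medskip\noindent\emph{Step 2: A limit as $\nu\to0$.}
Put $\omega_i=\ii\pi/p^*$ for $i<k$ and $\omega_k=-\ii\pi/p^*$, so that $e^{p^*\omega_i}=-1$. Introduce coordinates $(z,\theta,W)\in\CC^k\times\CC^k\times\CC$ on a patch of $M_\nu$ by
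\[
w_b=\frac W\nu,\qquad a_i=e^{\omega_i+\nu\theta_i},\qquad z_i'=z_i+\omega_i+\nu\theta_i+\log\Bigl(1+\frac{\nu e^{-z_i}}{a_i}\Bigr).
\]
Here $z$ is near $0$, the variables $\theta$ and $W$ are bounded, and $z_0$ is obtained from \eqref{hyp} by the principal logarithm. As $\nu\to0$, we have $e^{p^*z_i}+e^{p^*z_i'}=O(\nu)$, and hence
\[
\nu w_w=V+O(\nu),\qquad\text{where } V=\kappa e^{p^*z_0}-SW\ \text{ and }\ S=1+\sum_{i\in D}e^{-\omega_i}.
\]
We work near a value of $W$ for which $V\neq0$. Next, $a_ir_i'=-r_i\,e^{p^*\nu\theta_i}(1+\nu e^{-z_i}/a_i)^{1/q}$ gives
\[
r_i+a_ir_i'=-\nu T_i+O(\nu^2),\qquad\text{where } T_i=p^*\theta_ie^{z_i/q}+\frac1q\,e^{(1/q-1)z_i-\omega_i}.
\]
Since $r_i+a_ir_i'=w_b-a_ia_i'w_w$, we obtain
\[
a_ia_i'=t+\frac{\nu^2T_i}{V}+O(\nu^3),\qquad m=t+\frac{\nu e^{z_0/q}}V+O(\nu^2),\qquad t=\frac WV+O(\nu).
\]
On the target, use the coordinates $\nu^{-2}(a_ia_i'-a_ka_k')$ for $i<k$, $\nu^{-1}(m-a_ka_k')$, $\theta$ and $a_ka_k'$. In these coordinates, $\Phi$ converges locally uniformly to
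\begin{equation}\label{limit}
\Bigl(\frac{T_1-T_k}V,\ldots,\frac{T_{k-1}-T_k}V,\ \frac{e^{z_0/q}}V,\ \theta,\ \frac WV\Bigr),\qquad\text{where now }\kappa e^{z_0}=\sum_{i\in D}e^{z_i}.
\end{equation}
The identity $\kappa e^{z_0}\cdot(e^{z_0/q}/V)=1+S\,(W/V)$ shows that $z_0$, and then $V$ and $W$, are locally holomorphic functions of $e^{z_0/q}/V$ and $W/V$. So a local change of target coordinates turns \eqref{limit} into
\[
f(z,\theta,W)=\Bigl(T_1-T_k,\ldots,T_{k-1}-T_k,\ \sum_{i\in D}e^{z_i},\ \theta,\ W\Bigr).
\]

\medskip\noindent\emph{Step 3: Simultaneous double roots.}
At $z=0$ and $\theta_i=(1-1/q)e^{-\omega_i}/p^*$, we have
\[
\frac{\partial T_i}{\partial z_i}=0,\qquad \frac{\partial^2T_i}{\partial z_i^2}=\frac{q-1}{q^2}\,e^{-\omega_i}.
\]
The second derivative is nonzero because $p\neq2$. So $f$ has the form required in Lemma \ref{fold}, with $c_i$ proportional to $e^{\omega_i/2}$. Thus $c_1=\cdots=c_{k-1}$, while $c_k/c_1=e^{-\ii\pi/p^*}$ is not real. This gives \eqref{signs}. By Lemmas \ref{fold} and \ref{stable}, $\Phi$ is $2^{k-1}$-symmetric on a small patch around this point when $\nu$ is small.

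Finally, $(\Phi,g)$ is injective on that patch. Indeed, it determines $a_i$ and $r_i'/r_i=e^{(z_i'-z_i)/q}$, and hence $\theta_i$ and $z_i'-z_i$. Then $\nu e^{-z_i}=e^{z_i'-z_i}-a_i$ determines $z_i$, and the known ratio $w_b/r_1$ determines $w_b$. Proposition \ref{obstruction} completes the proof.
\end{proof}

\begin{remark}
Both bounds in Theorem \ref{linear} are attained at $p=3/2$. For an inconsistent PCS, the dual problem then minimizes a positively weighted sum of terms $|y_j|^3$ over an affine space of dimension $n-3$. Once the signs and zeros of the optimal $y$ are fixed, it is a nondegenerate solution of a square system of at most $n-3$ quadratic equations, and the weights are rational in $y$ and the data. By B\'ezout's theorem, there is a framework of order $2^{n-3}$. For $n\leq5$, it is a solution by radicals.
\end{remark}

\subsection{Multiplicative Models and the Classification}
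Let $\tau=\log t$, $\gamma_0=\log m$ and $\gamma_i=\log(a_ia_i')$. For fixed $\tau$, the multiplicative $\ell_p$ objective is minimized by $r_i=r_i'=(\tau-\gamma_i)/2$. For $p=1$, an optimal $\tau$ is therefore a weighted median of $\gamma_0,\ldots,\gamma_k$. For $1<p<\infty$, the optimum is unique, and $\tau$ is the root of
\begin{equation}\label{mean}
\sum_{i\in D}\psi(\tau-\gamma_i)=\mu\,\psi(\gamma_0-\tau),\qquad\text{where }\mu=2^q\kappa.
\end{equation}

\begin{proposition}\label{mult}
Let $1<p<\infty$ and $p\notin\{2,3,4,5\}$. For all sufficiently large $n$, the multiplicative $\ell_p$ model has no analytical framework.
\end{proposition}
\begin{proof}
Near a PCS with $\gamma_1=\cdots=\gamma_k<\gamma_0$, we can write $\tau-\gamma_i=e^{z_i/q}$ and $\gamma_0-\tau=e^{z_0/q}$. By Lemma \ref{connected}, the complex points $(\tau,\log a_1,\ldots,\log a_k,z_0,z)$ with $\sum_{i\in D}e^{z_i}=\mu e^{z_0}$ form a parametrization $M$. Near a point with $\tau=0$, it is the hypersurface
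\[
G(\tau,A):=\sum_{i\in D}(\tau-\gamma_i)^q-\mu(\gamma_0-\tau)^q=0,
\]
where the branches of the powers are fixed by that point. The map $\Phi$ forgets $\tau$, and $(\Phi,g)$ is locally injective. With $\beta_j=1-j/q$, the coefficient of $\tau^j$ in $G$ is $\binom qjG_j$, where
\[
G_j=\sum_{i\in D}e^{\beta_jz_i}-(-1)^j\mu e^{\beta_jz_0}.
\]
By assumption, $\binom qj\neq0$ for $j\leq5$.

Let $J=\{0,\ldots,5\}$ if $q\neq5$, and $J=\{0,\ldots,4\}$ if $q=5$. The numbers $\beta_j$, $j\in J$, are distinct and nonzero. For any $\zeta$, consider the block of $2^{|J|}$ numbers $\zeta+\ii\pi\sum_{j\in I}1/\beta_j$, $I\subset J$. It contributes zero to each sum $\sum_ie^{\beta_jz_i}$, $j\in J$, because adjoining $j$ to $I$ changes the sign of a term.

Take the blocks for $\zeta=0,\ldots,|J|-1$, which use $l=|J|2^{|J|}$ variables. At this point, the map $z\mapsto(\sum_ie^{\beta_jz_i})_{j\in J}$ vanishes, and it is a submersion by the Vandermonde determinant. So $l$ variables attain every value in a ball of some radius $\delta$ about $0$ at a submersive point. Then $hl$ variables do the same for radius $h\delta$.

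Let $h=\lfloor k/l\rfloor$, and set $z_0$ and the remaining fewer than $l$ variables equal to $0$. Their contribution is bounded independently of $k$. For large $k$, we can therefore arrange that $G_0=\cdots=G_4=0$, with independent differentials, and that $G_5\neq0$. If $q=5$, the last condition is automatic, since $G_5=k+\mu$.

By the Weierstrass preparation theorem, $M$ is then locally given by $\tau^5+e_4\tau^4+\cdots+e_0=0$, where $e_0,\ldots,e_4$ are part of a local coordinate system on $\CC^N$. This is the general quintic. Its monodromy group is $S_5$, and by weighted homogeneity this holds over arbitrarily small neighbourhoods of $e=0$. So $\Phi$ is $5$-symmetric there, and Proposition \ref{obstruction} applies.
\end{proof}

\begin{theorem}\label{classification}
Let $1\leq p\leq\infty$. An $\ell_p$ model has an analytical framework for every $n$ if and only if it appears in Table \ref{tab}. For the nonlinear and linear models, the same equivalence holds for each fixed $n\geq6$.
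\end{theorem}
\begin{proof}
Necessity follows from Theorems \ref{nonlinear} and \ref{linear} and Proposition \ref{mult}. We check sufficiency.

For $p=\infty$, optimal weights are expressed through arithmetic operations, radicals, maxima and minima in \cite{wu}, \cite{rklin} and \cite{rkmult}, for the nonlinear, linear and multiplicative models respectively. The linear $\ell_1$ and $\ell_2$ models are a linear program and a strictly convex quadratic program. In each, an optimum is the unique solution of one of finitely many linear systems, so it is piecewise rational. The multiplicative $\ell_1$ model is solved by a median, and for $p=2,3,4,5$, equation \eqref{mean} is piecewise polynomial of degree at most $4$ in $\tau$.

For the nonlinear $\ell_1$ model (see also \cite{rktaxi}), fix $t$ and suppose, by symmetry, that $a_i\leq a_i'$. If $t\leq(a_i')^2$, the least value of $|r_i|+|r_i'|$ is $|t/a_i'-a_i|$, attained at $v_i=a_i'$. Otherwise it is $2\sqrt t-a_i-a_i'$, attained at $v_i=\sqrt t$. This function of $t$ is monotone and concave on each side of $a_ia_i'$. So the total is minimized at one of the points $t=m$ and $t=a_ia_i'$, $i\in D$.
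\end{proof}

\subsection{Sensitivity of Data}
\begin{corollary}
Let $n\geq6$. Then the following statements hold.
\begin{enumerate}
\item No nonlinear model with an admissible penalty is sensitive and also has an analytical framework. More precisely, if $p>1$, the model is sensitive and has no framework. If $p=1$, there are open sets of PCSs, arbitrarily close to a consistent one, on which the optimal weights are independent of all $a_{bi}$, $i\in D$.
\item The only linear $\ell_p$ model that is sensitive and has an analytical framework is the one with $p=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $1<p<\infty$, in either family. Suppose that two nearly consistent PCSs differ only in the comparison $a_{ij}$ and share an optimal weight set. At that weight set, both gradients of the objective are multiples of $(1,\ldots,1)$. Their difference is supported on the coordinates $i$ and $j$, so it is zero. Its $i$th coordinate is a positive multiple of $\psi(r)-\psi(\tilde r)$, where $r$ and $\tilde r$ are the two deviations of $a_{ij}$. So $r=\tilde r$, a contradiction. These models are therefore sensitive. In view of Theorems \ref{nonlinear} and \ref{classification}, it remains to consider $p=1$ and, for the linear model, $p=\infty$.

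Consider a nonlinear model with $p=1$, scaled so that $\varphi'(0+)=1$. Take a PCS near $a_i=2$, $a_i'=3$, $m=6$, for which the numbers $\bar r_i=m/a_i'-a_i$ are nonzero and alternate in sign. All deviations of an optimal weight set are small. Use $\rho=(r_0,r_1',\ldots,r_k')$ as variables. Then
\[
r_i=\bar r_i+\tfrac13r_0-\tfrac23r_i'+o(1)\|\rho\|_1,
\]
where $o(1)$ tends to zero as the neighbourhoods shrink. The function $\varphi(|r|)-|r|$ has Lipschitz constant $o(1)$, and $|r_i|\geq|\bar r_i|+\operatorname{sgn}(\bar r_i)(r_i-\bar r_i)$. So the objective exceeds its value at $\rho=0$ by at least
\[
\bigl(\kappa-\tfrac13\bigr)|r_0|+\tfrac13\sum_{i\in D}|r_i'|-o(1)\|\rho\|_1.
\]
Hence the unique optimum is $t=m$, $v_i=a_i'$, which involves no $a_i$.

For a nearly consistent PCS, the linear $\ell_1$ model has an optimal vertex determined by the normalization and $n-1$ vanishing deviations. One such choice of deviations is optimal on a set of positive measure. Since $n-1<N$, Fubini's theorem gives two PCSs in this set that differ only in one of the other comparisons. So the model is not sensitive.

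For the linear $\ell_\infty$ model, let $a_1a_1'$ be slightly less than $m$, and let $a_ia_i'=m$ for $i>1$. Near this PCS, by \cite[Theorem 2]{rklin}, the weights depend on $a_2'$ only through $\min\{a_2'+\eta,\,m/a_2\}$, where $\eta=(m-a_1a_1')/(a_1+2)>0$. This minimum equals $m/a_2$, so the model is not sensitive.
\end{proof}

\section{An Application to the Euclidean BWM}
Although the Euclidean BWM is nonconvex and has no formula, it does not need optimization software. In this section, we determine all its optimal weight sets from one monotone equation and compute its consistency index.

\subsection{Calculation of Weights}
\textbf{Notations:} Fix $i\in D$ and $t>0$, and let $s_i=(a_i+a_i')/2$ and $d_i=(a_i-a_i')/2$.
\begin{itemize}
\item If $d_i=0$, let $\lambda_i(t)=\max\{1-s_i/\sqrt t,\,-1\}$. If $d_i\neq0$, let $\lambda_i(t)$ be the root in $(-1,1)$ of
\[
\frac{s_i^2}{(1-\lambda)^2}-\frac{d_i^2}{(1+\lambda)^2}=t,
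\]
whose left side increases from $-\infty$ to $\infty$. In both cases, $\lambda_i$ is continuous and nondecreasing, and it has the sign of $t-a_ia_i'$.
\item Let $P_i(t)=s_i/(1-\lambda_i(t))$. Let $Q_i(t)=d_i/(1+\lambda_i(t))$ if $\lambda_i(t)>-1$. Otherwise, let $Q_i(t)$ be either of the numbers $\pm\sqrt{s_i^2/4-t}$. In all cases, $P_i^2-Q_i^2=t$.
\item Let $G_i(t)=\min\{(u-a_i)^2+(v-a_i')^2:\ u,v>0,\ uv=t\}$.
\end{itemize}

The next proof uses the hidden convexity of problems with one quadratic constraint \cite{bental}.

\begin{theorem}\label{euclid}
Each $G_i$ is convex, and the equation
\begin{equation}\label{scalar}
\kappa(t-m)+\sum_{i\in D}\lambda_i(t)=0
\end{equation}
has a unique root $t^*$, which lies in $[1,m^2]$. The optimal weight sets of the Euclidean BWM are exactly
\[
w_b=\frac{t^*}\sigma,\qquad w_i=\frac{P_i(t^*)-Q_i(t^*)}\sigma\quad(i\in D),\qquad w_w=\frac1\sigma,
\]
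where $\sigma$ is the sum of the numerators. Their number is $2^h$, where $h$ is the number of $i\in D$ with $a_{bi}=a_{iw}>2\sqrt{t^*}$.
\end{theorem}
\begin{proof}
Fix $t$, and write $u=P+Q$ and $v=P-Q$. Completing squares gives
\[
(u-a_i)^2+(v-a_i')^2=C+2\lambda_i(uv-t)+2(1-\lambda_i)(P-P_i)^2+2(1+\lambda_i)(Q-Q_i)^2,
\]
where $\lambda_i,P_i,Q_i$ are evaluated at $t$, and $C$ does not depend on $(u,v)$. We have $-1\leq\lambda_i<1$ and $P_i>|Q_i|$. So $G_i(t)=C$, and the minimizers on $uv=t$ are exactly $(u,v)=(P_i+Q_i,P_i-Q_i)$. The identity also gives $G_i(t')\geq G_i(t)+2\lambda_i(t)(t'-t)$ for all $t'>0$. Thus $G_i$ is convex, with derivative $2\lambda_i$.

The problem is now to minimize the strictly convex function $\kappa(t-m)^2+\sum_iG_i(t)$. Its derivative is twice the left side of \eqref{scalar}, which is nonpositive at $1$ and nonnegative at $m^2$. Finally, $Q_i(t^*)$ has two values exactly when $d_i=0$ and $s_i^2>4t^*$.
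\end{proof}

Both $\lambda_i(t)$ and $t^*$ can be found by bisection.

\subsection{Consistency Analysis}
Let $\epsilon^*$ be the square root of the optimal value of \eqref{obj}. As in \cite{rklin}, the Consistency Index $\mathrm{CI}_m(n)$ is the largest $\epsilon^*$ among PCSs with $n$ criteria and $a_{bw}=m$, and the Consistency Ratio is $\mathrm{CR}=\epsilon^*/\mathrm{CI}_m(n)$.

\begin{theorem}\label{ci}
Let $G(t)=m^2-2t$ for $t\leq m^2/4$, and $G(t)=2(m-\sqrt t)^2$ otherwise. Then, for the Euclidean BWM,
\[
\mathrm{CI}_m(n)^2=\max_{j\in\{0,\ldots,n-2\}}\ \min_{t\geq1}\ \Bigl\{\kappa(t-m)^2+2j(\sqrt t-1)^2+(n-2-j)\,G(t)\Bigr\}.
\]
\end{theorem}
\begin{proof}
Fix all comparisons except the pair $(a_i,a_i')=(a,a')$. The function $H(t)=\kappa(t-m)^2+\sum_{j\neq i}G_j(t)$ is convex, with a minimizer $t_0$. The optimal value of \eqref{obj} is
\[
V(a,a')=\min_{u,v>0}\bigl\{H(uv)+(u-a)^2+(v-a')^2\bigr\}.
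\]
Suppose that $aa'\geq t_0$, and let $(u,v)$ attain $V(m,m)$. The point $(\min\{u,a\},\min\{v,a'\})$ is no farther from $(a,a')$ than $(u,v)$ is from $(m,m)$. If its product is at least $t_0$, the value of $H$ there is at most $H(uv)$. Otherwise, move it towards $(a,a')$ until its product equals $t_0$. In both cases, $V(a,a')\leq V(m,m)$. If $aa'\leq t_0$, the same argument with maxima gives $V(a,a')\leq V(1,1)$.

Applying this to each criterion in turn, we may assume that every pair is $(1,1)$ or $(m,m)$. By Theorem \ref{euclid}, we have $t^*\geq1$, and for $t\geq1$ the corresponding functions $G_i$ are $2(\sqrt t-1)^2$ and $G(t)$.
\end{proof}

\subsection{Numerical Examples}
In both examples, $n=3$ and $\kappa=1$. The first criterion is the best and the third is the worst.

\medskip\noindent\textbf{Example 1:} Let $a_{12}=2$, $a_{23}=3$ and $a_{13}=5$. By Theorem \ref{euclid}, $t^*=5-\lambda$, where $\lambda\approx-0.07853$ satisfies $(5-\lambda)(1-\lambda^2)^2=(2+3\lambda)(3+2\lambda)$, that is,
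\[
\lambda^5-5\lambda^4-2\lambda^3+16\lambda^2+14\lambda+1=0.
\]
The optimal weight set is approximately $(0.5681,0.3200,0.1119)$, with $\epsilon^*\approx0.2758$. Theorem \ref{ci} gives $\mathrm{CI}_5(3)=\sqrt{14}$, so $\mathrm{CR}\approx0.0737$.

The quintic is irreducible modulo $3$, and it factors modulo $2$ as $(\lambda^2+\lambda+1)(\lambda^3+\lambda+1)$. Its Galois group over $\mathbb Q$ thus contains a $5$-cycle and a transposition, and equals $S_5$. So even for three criteria and nearly consistent integer comparisons, the Euclidean weights need not be expressible by radicals over $\mathbb Q$.

\medskip\noindent\textbf{Example 2:} Let $a_{12}=a_{23}=7$ and $a_{13}=9$. Equation \eqref{scalar} gives $t^*=10$, and $7>2\sqrt{10}$. So there are two optimal weight sets, $\frac1{16}(10,5,1)$ and $\frac1{13}(10,2,1)$. Both have $\epsilon^*=\sqrt{30}$, and $\mathrm{CI}_9(3)=\sqrt{62}$ gives $\mathrm{CR}\approx0.6956$. The Euclidean BWM therefore does not always have a unique solution.

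\section{Conclusions and Future Directions}
We have determined all $\ell_p$ versions of the nonlinear, linear and multiplicative BWM that have an analytical framework. The Euclidean BWM is not among them, although its weights follow from one monotone equation. For the nonlinear deviations and $n\geq6$, no admissible distance combines a formula with a response to every comparison. The low sensitivity of the linear BWM can be removed without losing a formula, but among $\ell_p$ distances only by least squares.

Several questions remain. For the linear and multiplicative deviations, we have treated only powers, and a classification of all admissible penalties is open. For the nonlinear deviations, Theorem \ref{nonlinear} does not cover $n\leq5$. Our results also do not address the $\alpha$-cut fuzzy BWM, the other model for which \cite{rklin} asks for an analytical expression.

\end{document}
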